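\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Nh}{\widehat{\mathcal{N}}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\Sens}{\operatorname{Sens}}
\newcommand{\ps}{\mathit{PreSum}}

\begin{document}
\title{Near-Optimal Approximate Bisimulation Quotients of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Prabhakar bounded the semantic deviation between a neural network and its
quotient by a given approximate bisimulation. We obtain a smaller bound in
polynomial time without being given the bisimulation, and we show that
quotients compete with arbitrary reduced networks. Our error measure is a
computable bisimulation distance that controls, from above and from below, the
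worst deviation over Lipschitz activation functions. For any network of depth
$k$ and any target width $K$, a randomized polynomial-time algorithm finds a
quotient of width at most $K$ whose expected distance is within a factor
$K\cdot O(\log K)^{k-1}$ of that of the best network of this depth and width.
The factor depends on neither the original width nor the weights. For two
hidden layers the problem is already as hard to approximate as the minimum union
problem.
\end{abstract}

\section{Introduction}
A neural network is easier to verify once it has been replaced by a small
network with a certified error. Prabhakar~\cite{prabhakar} proposed to build
such networks by bisimulation. Nodes are merged when they have the same
activation function, the same bias, and the same total incoming weight from each
group of the preceding layer. The quotient is equivalent to the given network,
and the coarsest bisimulation can be computed efficiently. In a
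$\delta$-bisimulation the equalities between numbers need only hold up to
$\delta$. For a network with $k$ layers, Theorem~2 of~\cite{prabhakar} bounds
the deviation of the resulting quotient by\footnote{This is the solution of the
recurrence in the proof of that theorem. The arXiv version prints $(2/a)^k$ for
$(2a)^k$.}
\begin{equation}\label{eq:old}
 \mathsf b\sum_{j=0}^{k-1}(2\mathsf a)^j,\qquad
 \mathsf a=L\,|S|\,\|W\|_\infty,\qquad \mathsf b=L(1+|\Pa|M)\delta .
\end{equation}
Here $L$ is a Lipschitz constant of the activation functions, $M$ bounds the
values of the nodes, $\|W\|_\infty$ is the largest absolute weight, and $|S|$
and $|\Pa|$ are the widths before and after reduction. The theorem needs the
partition to be supplied, and finding a small one is left open
in~\cite{prabhakar}. It also does not say whether some other network of the same
size would be far more accurate.

We first replace \eqref{eq:old} by a two-sided estimate. We define a
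\emph{bisimulation distance} between networks, which is computed by minimum-cost
flows. Like \eqref{eq:old}, it uses only the constants $L$ and $M$ of the
activation functions. It bounds the worst deviation over all activation
functions with these constants, and it exceeds that deviation by a factor at
most $n^{2(k-1)}$, where $n$ is the combined width. When nodes may carry
vectors, it equals the worst deviation (Theorem~\ref{thm:sem}).

We then apply the distance to $\delta$-bisimulations. An elementary calculation
replaces $(2\mathsf a)^j$ in \eqref{eq:old} by $\mathsf a^j$
(Theorem~\ref{thm:delta}). If only the target widths are known, a deterministic
algorithm achieves $j\mathsf a^j$, simultaneously for all $\delta$-bisimulations
of those widths (Theorem~\ref{thm:greedy}).

Our main result drops the assumption that a good $\delta$-bisimulation exists.
Given any network $\N$ and a width $K$, we compute in randomized polynomial time
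a quotient $\Nh$ of hidden width at most $K$ such that
\[
 \E\,\dist(\N,\Nh)\le 21(K+1)\,(25H_{K+1})^{k-1}\,\dist(\N,\N')
\]
for \emph{every} network $\N'$ of the same depth and hidden width at most $K$,
where $H_m$ is the $m$-th harmonic number (Theorem~\ref{thm:main}). The weights
of $\N'$ are arbitrary, whereas $\Nh$ arises from $\N$ by merging and deleting
nodes. The difficulty is cancellation: nodes with large weights may jointly
contribute almost nothing, so the importance of a node cannot be read from its
weights. We measure instead the effect of displacing the nodes of a layer in an
auxiliary direction, and show that this effect is monotone and subadditive. Under
a known conjecture, some power of $K$ is unavoidable in polynomial time
(Theorem~\ref{thm:hard}).

All optimality statements concern guarantees that hold for every activation
function with the given constants. We do not claim optimality for one fixed
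function, such as ReLU, whose identities may allow further reductions.

\paragraph{Related work.}
The exact reduction of~\cite{prabhakar} was extended to proportional nodes by
Ressi et al.~\cite{ressi}. For $\tanh$, Vla\v{c}i\'c and
B\"olcskei~\cite{vlacic} determined all exact equivalences. In the approximate
setting, Chau et al.~\cite{chau} construct $\delta$-bisimulations by a
clustering heuristic, Xiang and Shao~\cite{xiang} compute the deviation of a
given pair of networks by reachability analysis, and Boldi et al.~\cite{boldi}
develop approximate graph fibrations and apply them to compression.
Width-independent compression theorems are known for particular classes of
networks~\cite{rauchwerger,wang}. To our knowledge, none of these works bounds
the error in terms of the best network of the target size. For Markov chains,
approximate minimization is studied by Kiefer and Tang~\cite{kiefer} and by Bacci
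et al.~\cite{bacci}. The problem in the latter paper is the closest to ours; it
is treated there by bilinear programming and heuristics.

The distance adapts the Kantorovich construction of behavioural
metrics~\cite{desharnais,breugel} to signed weights. Ferns et al.~\cite{ferns}
used such metrics to aggregate states. Layerwise transport also appears in model
fusion~\cite{singh} and in the theory of graph neural networks~\cite{chuang},
where qualitative converses are known~\cite{boker}. We use the clustering rules of
Gonzalez~\cite{gonzalez} and Plesn\'ik~\cite{plesnik}, the rounding of
C\u{a}linescu, Karloff and Rabani~\cite{ckr}, and Ball's plank
theorem~\cite{ball}.

\section{Preliminaries}
A \emph{pointed space} is a set $Y$ with a pseudometric $d$ and a distinguished
point $\bot$. A \emph{test function} is a $1$-Lipschitz function $f:Y\to\R$ with
$f(\bot)=0$. For finite $Y$ and $\mu:Y\setminus\{\bot\}\to\R$, linear programming
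duality gives
\begin{equation}\label{eq:kr}
 \|\mu\|_d:=\max_f\sum_{y\ne\bot}\mu(y)f(y)=\min_\pi\sum_{y,z}\pi(y,z)\,d(y,z).
\end{equation}
Here $f$ ranges over test functions, and $\pi$ over nonnegative flows with net
outflow $\mu(y)$ at every $y\neq\bot$. A real Lipschitz function on a subset of a
pseudometric space extends to the whole space with the same constant (McShane's
theorem). Hence $\|\mu\|_d$ is unchanged when points of weight zero are added. It
is also unchanged when points at distance zero are identified and their weights
are added, any weight on $\bot$ being discarded.

\paragraph{Planks.}
Ball's theorem~\cite{ball} implies the following. If $g_1,\dots,g_J$ are linear
functionals on a finite-dimensional normed space and $m_1,\dots,m_J\in\R$, then
some $f$ in the closed unit ball satisfies $|g_j(f)+m_j|\ge\|g_j\|/J$ for all $j$.

\paragraph{Random retractions.}
A \emph{center set} is a subset $C\subseteq Y$ containing $\bot$. We write
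$\rho_C(y)=\min_{c\in C}d(y,c)$. Choose $\beta$ uniformly in $[1,2)$ and,
independently, a uniformly random order of $C$. Say that $c$ \emph{captures} $y$
if $d(y,c)\le\beta\rho_C(y)$, and let $r(y)$ be the first center that captures
$y$. We recall the analysis of this map from~\cite{ckr}.

\begin{lemma}\label{lem:ckr}
Let $|C|\le K+1$ and $\alpha=25H_{K+1}$. For all $y,z\in Y$,
\[d(y,r(y))\le2\rho_C(y)\qquad\text{and}\qquad
\E\,d(r(y),r(z))\le\alpha\,d(y,z).\]
\end{lemma}
\begin{proof}
The first claim holds by definition. Let $h=d(y,z)$ and assume
$\rho:=\rho_C(y)\ge\rho_C(z)$. We always have $d(r(y),r(z))\le h+4\rho$, so we may
assume $\rho>0$. If $r(y)\ne r(z)$, then the first center to capture either point
captures exactly one. For a fixed $c$, capturing exactly one forces
$|d(y,c)-\beta\rho|\le3h$, which has probability at most $6h/\rho$.

List the centers by the least $\beta$ at which they capture $y$ or $z$. If the
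$j$-th captures one of the points, so do all earlier centers in the list. Given
$\beta$, it is therefore the first to do so in the random order with probability
at most $1/j$. Thus $\Pr[r(y)\ne r(z)]\le6H_{K+1}h/\rho$, and the expectation is at
most $h+24H_{K+1}h$.\qed
\end{proof}

\section{Neural Networks}
We use the layered model of~\cite{prabhakar}, keeping the names of activation
functions separate from their meaning. Fix constants $L,M>0$.

\begin{definition}
A \emph{network} of depth $k$ has finite layers $S_0,\dots,S_k$, weights $W(y,s)$
for $y\in S_{i-1}$ and $s\in S_i$, and a bias $b(s)$ for each $s\notin S_0$. The
layers $S_1,\dots,S_{k-1}$ are \emph{hidden} and may be empty. Each hidden node
$s$ carries an activation symbol $A(s)$.
\end{definition}

\begin{definition}
An \emph{interpretation} assigns to each hidden layer and each symbol an
$L$-Lipschitz function $\R\to[-M,M]$. Together with an input $v:S_0\to[-M,M]$, it
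determines the pre-activations and the hidden values
\[u(s)=b(s)+\sum_yW(y,s)v(y),\qquad v(s)=\sigma_s(u(s)),\]
where $\sigma_s$ interprets $A(s)$ in the layer of $s$. The outputs are $u(o)$ for
$o\in S_k$.
\end{definition}

An activation function at the outputs would multiply our upper bounds by $L$.
Unbounded functions such as ReLU are covered whenever $M$ bounds the values that
occur in the networks being compared, since clipping to $[-M,M]$ then has no
effect.

Networks that we compare have the same depth and the same inputs, and their
outputs are in a fixed bijection $o\leftrightarrow o'$. We put
\[\dev_o(\N,\N')=\sup|u(o)-u(o')|,\qquad \dev(\N,\N')=\sum_o\dev_o(\N,\N'),\]
where the supremum is over inputs and interpretations common to both networks.
The quantity $\dev_o^q$ is defined in the same way with values in $[-M,M]^q$.
There the activation functions are $L$-Lipschitz maps $\R^q\to[-M,M]^q$, biases
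are added to every coordinate, and all distances use the maximum norm. Thus
$\dev_o^1=\dev_o$.

For $G\subseteq S_{i-1}$ and $s\in S_i$, let $\ps(G,s)=\sum_{y\in G}W(y,s)$. Our
quotients are those of~\cite{prabhakar}, except that one group in each layer may
be deleted.

\begin{definition}
For each hidden layer, let $r_i:S_i\to S_i\cup\{\bot\}$ fix every node in its
image, and let $r_0$ and $r_k$ be identity maps. The \emph{quotient} has layers
$r_i(S_i)\setminus\{\bot\}$. Its nodes keep their biases and symbols, and the
weight from $c$ in layer $i-1$ to $c'$ in layer $i$ is $\ps(r_{i-1}^{-1}(c),c')$.
\end{definition}

\section{Bisimulation Distance and Semantic Deviation}
In a bisimulation, incoming weight may be moved freely within a group and not at
all between groups. We let it move between any two nodes, at a price equal to
their distance.

\begin{definition}\label{def:dist}
Given finitely many networks, let $Y_0=S_0\cup\{\bot\}$. For $0<i<k$, let $Y_i$
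be the disjoint union of their $i$-th layers and $\{\bot\}$. Weights between
different networks are zero. For nodes $s,t$ of layer $i\ge1$, set
\[D_i(s,t)=|b(s)-b(t)|+\|W(\cdot,s)-W(\cdot,t)\|_{d_{i-1}}.\]
The pseudometric $d_i$ on $Y_i$ is given by $d_i(s,\bot)=M$ and, for distinct
nodes, by
\[d_i(s,t)=\begin{cases}\min\{L\,D_i(s,t),\,2M\}&\text{if $i\ge1$ and $A(s)=A(t)$,}\\
2M&\text{otherwise.}\end{cases}\]
The \emph{bisimulation distance} is $\dist(\N,\N')=\sum_oD_k(o,o')$.
\end{definition}

Since $\|\cdot\|_d$ is a seminorm, each $D_i$ and $d_i$ is indeed a pseudometric.
Adding another network does not change the distances between the existing nodes,
so $\dist$ satisfies the triangle inequality.

\begin{theorem}\label{thm:sem}
Let $n\ge1$ bound $|S_i|+|S_i'|$ over the hidden layers of $\N$ and $\N'$. For
every output $o$,
\[\dev_o(\N,\N')\le D_k(o,o')\le n^{2(k-1)}\dev_o(\N,\N').\]
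Moreover, $\dev_o^q(\N,\N')\le D_k(o,o')$ for all $q$, with equality if $q\ge n^2$.
\end{theorem}
\begin{proof}
Put $v(\bot)=0$. Every coordinate of an input is a test function on $Y_0$. If
every coordinate of $v$ is a test function on $Y_{i-1}$, then
$\|u(s)-u(t)\|_\infty\le D_i(s,t)$ in layer $i$. For $i<k$, every coordinate of $v$
is then a test function on $Y_i$. By induction, $\dev_o^q\le D_k(o,o')$.

For the converse, let $0<\gamma\le1$. Call layer $i$ \emph{$\gamma$-controllable}
if, for every $q$-tuple $f$ of test functions on $Y_i$, some input and
interpretation give $v=\gamma f$ on that layer. Layer $0$ is $1$-controllable. A
hidden layer $i$ is $\gamma$-controllable as soon as one choice of the input and
of the earlier activation functions gives
\begin{equation}\label{eq:sep}
\|u(s)-u(t)\|_\infty\ge\gamma D_i(s,t)\quad\text{for all nodes $s,t$ of layer $i$.}
\end{equation}
Indeed, on the nodes with a given symbol, $u(s)\mapsto\gamma f(s)$ is then well
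defined and $L$-Lipschitz. We extend it coordinatewise and clip it to $[-M,M]$.

Suppose that layer $i-1$ is $\gamma$-controllable. For a pair $s,t$ in layer $i$,
put
\[m=b(s)-b(t),\qquad g(f)=\gamma\sum_y\bigl(W(y,s)-W(y,t)\bigr)f(y).\]
The test functions form a compact symmetric convex set, which we regard as the
unit ball of its span. The maximum of $|m+g(f)|$ on this ball is
$|m|+\|g\|\ge\gamma D_i(s,t)$.

Let layer $i$ be hidden. If $q\ge n^2$, we devote one coordinate to a maximizer
for each pair, and \eqref{eq:sep} holds with the same $\gamma$. If $q=1$, Ball's
theorem gives a single $f$ with $\|g\|\le J|m+g(f)|$ for all $J\le\binom n2$ pairs.
Then
\[|m|+\|g\|\le|m+g(f)|+2\|g\|\le n^2\,|m+g(f)|,\]
so \eqref{eq:sep} holds with $\gamma/n^2$. Layer $k-1$ is therefore
$1$-controllable in the first case and $n^{-2(k-1)}$-controllable in the second.
Choosing a maximizer for the pair $o,o'$ finishes the proof.\qed
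\end{proof}

\begin{remark}
A factor $n^{\Omega(k)}$ does occur for scalar values. Let $L=M=1$ and let $Q$ be
an $m\times m$ Hadamard matrix. Use zero biases, one symbol, and the weight matrix
$\frac1{2m}\left(\begin{smallmatrix}Q&-Q\\-Q&Q\end{smallmatrix}\right)$ in every
layer, and let $\N'$ have all parameters zero. The rows have $\ell_1$-norm $1$ and
mutual $\ell_1$-distance at least $1$. Testing against functions with values
$\pm2^{-i}$ on layer $i$ gives, inductively, $d_i(s,t)\ge2^{1-i}$ for distinct
nodes of $\N$, and $D_k(o,o')\ge2^{1-k}$. On the other hand, the matrix
annihilates constant vectors and has spectral norm $m^{-1/2}$, so
$\dev_o\le\sqrt{2m}\,m^{-k/2}$.
\end{remark}

\section{$\delta$-Bisimulations and Improved Bounds}
We recall the approximate notion of~\cite{prabhakar}. Inputs and outputs are left
unmerged, so that the reduced network has the interface of the given one.

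\begin{definition}
A \emph{$\delta$-bisimulation} $\Pa$ consists of partitions $\Pa_i$ of the layers,
with $\Pa_0$ and $\Pa_k$ discrete, such that nodes $s,t$ in one hidden group of
$\Pa_i$ satisfy $A(s)=A(t)$, $|b(s)-b(t)|\le\delta$, and
$|\ps(G,s)-\ps(G,t)|\le\delta$ for all $G\in\Pa_{i-1}$. A \emph{reduced system} has
the groups as its nodes. Each group takes its symbol, its bias and each incoming
pre-sum from one of its members.
\end{definition}

Let $w_i=\max_{s\in S_i}\sum_y|W(y,s)|$. Put $e_0=0$ and, for $0<i<k$,
\[
e_i=L\bigl(w_ie_{i-1}+\delta(1+|\Pa_{i-1}|M)\bigr),\qquad
B_i=\delta(1+|\Pa_{i-1}|M)\prod_{j=i+1}^k(Lw_j).
\]
Unrolling the recurrence gives
\begin{equation}\label{eq:unroll}
e_i\,w_k\prod_{j=i+1}^{k-1}(Lw_j)=B_1+\dots+B_i.
\end{equation}
For the comparison with \eqref{eq:old}, which includes an output activation, note
that $LB_i\le\mathsf b\,\mathsf a^{k-i}$.

\begin{theorem}\label{thm:delta}
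If $\N'$ is a reduced system of a $\delta$-bisimulation of $\N$, then
$D_k(o,o')\le\sum_{i=1}^{k-1}B_i$ for every output $o$.
\end{theorem}
\begin{proof}
Let $[s]$ be the group of $s$, viewed as a node of $\N'$. We show by induction that
$d_i(s,[s])\le e_i$. For a test function $f$ on $Y_{i-1}$, the sum
$\sum_yW(y,s)f(y)$ is within $w_ie_{i-1}$ of $\sum_G\ps(G,s)f(G)$. The latter is
within $\delta|\Pa_{i-1}|M$ of the corresponding sum for $[s]$. The biases differ
by at most $\delta$, which completes the step. At an output only the first error
occurs. Thus $D_k(o,o')\le w_ke_{k-1}$, and \eqref{eq:unroll} applies.\qed
\end{proof}

\begin{example}
The bound is asymptotically attained as $\delta\to0$. Take inputs $c_1,\dots,c_K$
of value $M$, and let $a$ be a second name for the first input. Each hidden layer
has nodes $a,c_1,\dots,c_K$, with activation $x\mapsto Lx$ clipped to $[-M,M]$. The
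nodes $c_2,\dots,c_K$ have zero weights and bias $M/L$. The node $a$ has weight
$w>0$ from the preceding $a$ and bias $M/L-wM-\delta(1+KM)$. The node $c_1$ is a
copy of $a$ with $\delta$ added to its bias and to its weight from each preceding
$c_j$. The output is $w$ times the last $a$.

Merge $a$ with $c_1$, using the parameters of $c_1$. The merged nodes have value
$M$. For small $\delta$, the original $a$ in layer $i$ has value $M-e_i$, where
$e_i$ is computed with $w$ in place of each $w_j$. Since $w\le w_j\le w+K\delta$,
the ratio of the deviation to $\sum_iB_i$ tends to $1$.
\end{example}

A bound below \eqref{eq:old} can be reached even without knowing $\Pa$ or
$\delta$. Suppose that we are given budgets $K_i\ge1$. In each hidden layer, select
any node, and then repeatedly select a node farthest under $d_i$ from those
already selected~\cite{gonzalez}. Stop after $\min\{K_i,|S_i|\}$ nodes. Let $r_i$
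fix these nodes and send every other node to a nearest one. We call the result the
\emph{farthest-first quotient}.

\begin{theorem}\label{thm:greedy}
For every $\delta$-bisimulation of $\N$ with $|\Pa_i|\le K_i$ in all hidden layers,
the farthest-first quotient satisfies $D_k(o,o')\le\sum_{i=1}^{k-1}(k-i)B_i$ for
every output $o$.
\end{theorem}
\begin{proof}
We first show by induction that each group of $\Pa_i$ has $d_i$-diameter at most
$e_i$. Let $s,t$ share a group, and let $f$ be a test function on layer $i-1$. On
each $G\in\Pa_{i-1}$, the function $f$ is within $e_{i-1}/2$ of a constant in
$[-M,M]$. Therefore
\[\Bigl|\sum_y\bigl(W(y,s)-W(y,t)\bigr)f(y)\Bigr|\le w_ie_{i-1}+\delta|\Pa_{i-1}|M,\]
and $d_i(s,t)\le e_i$ follows.

Let $R_i=\max_sd_i(s,r_i(s))$. If $R_i>0$, the selected nodes and a farthest
remaining node are $K_i+1$ points at mutual distance at least $R_i$. Two of them
share a group, so $R_i\le e_i$.

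Write $\hat c$ for the copy of a retained node $c$ in the quotient. Let
$g_i=\max_cd_i(c,\hat c)$, with $R_0=g_0=0$. Moving the weight of each predecessor
of $c$ to the copy of its representative shows that
$D_i(c,\hat c)\le w_i(R_{i-1}+g_{i-1})$. Hence
$g_i\le Lw_i(e_{i-1}+g_{i-1})$, and by \eqref{eq:unroll},
\[D_k(o,o')\le\sum_{i=1}^{k-1}e_i\,w_k\prod_{j=i+1}^{k-1}(Lw_j)
=\sum_{i=1}^{k-1}(k-i)B_i.\]
This is the stated bound.\qed
\end{proof}

The next example shows that $\delta$-bisimulations can miss very accurate
reductions.

\begin{example}
Let $L=M=1$, and take one input $x$ and one hidden layer with a single symbol. For
$j=1,\dots,n$, include nodes with pre-activations $jx$ and $jx+\eta$ and with
output weights $1$ and $-1$. Add a node with pre-activation $-x$ and output weight
$1$. Keeping only this last node gives distance at most $n|\eta|$, which tends to
zero with $\eta$. Yet a $\delta$-bisimulation with $K$ hidden groups needs
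$\delta\ge n/K-1$.
\end{example}

\section{Approximate Minimization Algorithm}
We now compete with all networks that meet the budgets. We begin with a single
hidden layer $i$ and a budget $K$.

The recursion of Definition~\ref{def:dist} can be started at layer $i$ from any
pseudometric $d$ on $Y_i$ in place of $d_i$. Let $\Delta_d$ be the resulting value
of $\sum_oD_k(o,o')$.

\begin{lemma}\label{lem:stretch}
Let $\lambda\ge1$, and let $d'$ be a random pseudometric with
$\E\,d'(y,z)\le\lambda d(y,z)$ for all $y,z\in Y_i$. Then
$\E\,\Delta_{d'}\le\lambda\Delta_d$.
\end{lemma}
\begin{proof}
Evaluating a flow that is optimal for $d$ in \eqref{eq:kr} gives
$\E\|\mu\|_{d'}\le\lambda\|\mu\|_d$. Since $\lambda\ge1$, such an inequality is
preserved when we add a bias difference, multiply by $L$, and take the minimum with
$2M$. It also holds for the constant distances $M$ and $2M$. The hypothesis thus
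passes to the next layer with the same $\lambda$. We continue to the outputs and
sum.\qed
\end{proof}

A \emph{placement} of $\N$ is a map $p$ from $S_i$ to a pointed space $Z$. Placements
$p,p'$ of $\N,\N'$ in the same space pull its pseudometric back to $Y_i$, with
$\bot$ sent to the base point. We denote the resulting value by
$\Delta(\N[p],\N'[p'])$. It obeys the triangle inequality, for the same reason as
$\dist$. By Lemma~\ref{lem:stretch}, composing both placements with a
$\lambda$-Lipschitz map that preserves the base point multiplies it by at most
$\lambda$, for $\lambda\ge1$.

Let $Y=S_i\cup\{\bot\}$ and $d=d_i$. Give $Y\times\R$ the base point $(\bot,0)$ and
the pseudometric $\max\{d(y,z),|h-h'|\}$.

\begin{definition}
For a nonnegative test function $\varphi$ on $Y$, let $p_\varphi(y)=(y,\varphi(y))$.
The \emph{sensitivity} of $\N$ to $\varphi$ is
\[\Sens(\varphi)=\Delta(\N[p_0],\N[p_\varphi]).\]
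\end{definition}

Sensitivity compares two copies of $\N$, one of which has been displaced by
$\varphi$. The map $p_\varphi$ is an isometry, so nearby nodes that cancel continue
to cancel after the displacement.

\begin{lemma}\label{lem:sens}
Let $\varphi,\psi$ be nonnegative test functions on $Y$, and let $\lambda\ge1$.
\begin{enumerate}
\item[(a)] $\Sens(\max\{\varphi,\psi\})\le\Sens(\varphi)+\Sens(\psi)$.
\item[(b)] If $\psi\le\lambda\varphi$, then $\Sens(\psi)\le\lambda\Sens(\varphi)$.
\item[(c)] If $\N'$ has at most $K$ nodes in layer $i$, then some center set
$C^\circ\subseteq Y$ with $|C^\circ|\le K+1$ satisfies
$\Sens(\rho_{C^\circ})\le4\dist(\N,\N')$.
\item[(d)] For a center set $C\subseteq Y$ with $|C|\le K+1$, the random retraction
$r$ of Lemma~\ref{lem:ckr} satisfies
$\E\,\Delta(\N[\mathrm{id}],\N[r])\le\alpha\Sens(\rho_C)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The map $(y,h)\mapsto(y,\max\{h,\varphi(y)\})$ is $1$-Lipschitz and preserves
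the base point. It carries $p_0$ to $p_\varphi$ and $p_\psi$ to
$p_{\max\{\varphi,\psi\}}$. Hence
$\Delta(\N[p_\varphi],\N[p_{\max\{\varphi,\psi\}}])\le\Sens(\psi)$, and the triangle
inequality gives the claim.

(b) The map $(y,h)\mapsto(y,\min\{\lambda h,\psi(y)\})$ is $\lambda$-Lipschitz and
preserves the base point. It carries $p_0$ to $p_0$ and $p_\varphi$ to $p_\psi$.

(c) On the joint space $Y_i=Y\cup S_i'$, let $\varphi$ be the distance to
$S_i'\cup\{\bot\}$. The maps $p_0,p_\varphi:Y_i\to Y_i\times\R$ are isometries, and
they agree on $S_i'\cup\{\bot\}$. Consequently
\[\Sens(\varphi|_Y)\le\Delta(\N[p_0],\N'[p_0])+\Delta(\N'[p_\varphi],\N[p_\varphi])
=2\dist(\N,\N').\]
Let $C^\circ$ consist of $\bot$ and of a nearest point of $Y$ to each node of
$S_i'$. Then $\rho_{C^\circ}\le2\varphi$ on $Y$, and (b) applies.

(d) Both sides come from pseudometrics on two copies of $S_i$ together with $\bot$.
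Note that $r(\bot)=\bot$, because all nodes are at distance $M$ from $\bot$. On the
first copy with $\bot$, the two pseudometrics agree. On the second copy with
$\bot$, they are $d(r(y),r(z))$ and $d(y,z)$, which Lemma~\ref{lem:ckr} compares.
For $y$ in the first copy and $z$ in the second,
\[d(y,r(z))\le d(y,z)+2\rho_C(z)\le3\max\{d(y,z),\rho_C(z)\}.\]
Since $\alpha\ge3$, Lemma~\ref{lem:stretch} applies with $\lambda=\alpha$.\qed
\end{proof}

It remains to find a center set of low sensitivity. For $s\in S_i$, define a set of
radii and, for each radius $\tau\in T(s)$, a nonnegative test function by
\[T(s)=\bigl\{\min\{d(s,y),M\}:y\in Y\bigr\},\qquad
\varphi_{s,\tau}(y)=\max\{0,\tau-d(s,y)\}.\]
If $\varphi_{s,\tau}$ has high sensitivity, then every good center set has a point
within distance $\tau$ of $s$. We meet these demands approximately by the rule of
Plesn\'ik~\cite{plesnik}.

\medskip\noindent\textbf{Procedure} $\mathit{Centers}(\N,i,K)$. If $S_i$ is empty,
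return $\{\bot\}$. Otherwise, let $\theta$ run in increasing order through the
values $\Sens(\varphi_{s,\tau})$ with $s\in S_i$ and $\tau\in T(s)$.
\begin{enumerate}
\item Let $\tau(s)$ be the largest $\tau\in T(s)$ with
$\Sens(\varphi_{s,\tau})\le\theta$; the radius $0$ always qualifies. Put
$\tau(\bot)=0$ and $C=\{\bot\}$.
\item Scan the nodes in nondecreasing order of $\tau(s)$. Add $s$ to $C$ if
$d(s,c)>\tau(s)+\tau(c)$ for every $c\in C$.
\item If $|C|\le K+1$, return $C$.
\end{enumerate}

\begin{lemma}\label{lem:centers}
The procedure returns a set $C$. For every center set $C^\circ\subseteq Y$ with
$|C^\circ|\le K+1$,
\[\Sens(\rho_C)\le5(K+1)\Sens(\rho_{C^\circ}).\]
\end{lemma}
\begin{proof}
We may assume $S_i\ne\emptyset$. Write $\rho^\circ=\rho_{C^\circ}$. For each node
$s$, we have $\rho^\circ(s)\in T(s)$ and $\varphi_{s,\rho^\circ(s)}\le\rho^\circ$. By
Lemma~\ref{lem:sens}(b),
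\[\theta^\circ:=\max_s\Sens(\varphi_{s,\rho^\circ(s)})\le\Sens(\rho^\circ).\]
At the threshold $\theta^\circ$ we have $\tau(s)\ge\rho^\circ(s)$ for all $s$. The
closed balls of radius $\tau(c)$ around the points $c\in C$ are then disjoint, and
each meets $C^\circ$. Thus $|C|\le K+1$. The procedure therefore returns at some
$\theta\le\theta^\circ$.

Consider the returned set and its radii. The scanning order ensures
$\rho_C(s)\le2\tau(s)$ for all $s\in Y$. Let $y\in Y$, and let $c\in C^\circ$ be
nearest to $y$. If $c=\bot$, then $\rho_C(y)\le\rho^\circ(y)$. Otherwise, since
$\tau(c)\le d(y,c)+\varphi_{c,\tau(c)}(y)$,
\[\rho_C(y)\le d(y,c)+2\tau(c)\le3\rho^\circ(y)+2\varphi_{c,\tau(c)}(y).\]
So $\rho_C$ is at most $5$ times the maximum of $\rho^\circ$ and of at most $K$
functions of sensitivity at most $\theta$. Parts (a) and (b) of
Lemma~\ref{lem:sens} give $\Sens(\rho_C)\le5(\Sens(\rho^\circ)+K\theta)$.\qed
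\end{proof}

\medskip\noindent\textbf{Algorithm 1.} The input is a network $\N_0=\N$ and budgets
$K_1,\dots,K_{k-1}$. For $i=1,\dots,k-1$:
\begin{enumerate}
\item Compute $C=\mathit{Centers}(\N_{i-1},i,K_i)$, using the distances of $\N_{i-1}$.
\item Draw the random retraction $r_i$ of layer $i$ onto $C$.
\item Obtain $\N_i$ by transferring the outgoing weights of each node $s$ of layer
$i$ to $r_i(s)$, discarding those sent to $\bot$, and removing the nodes of that
layer outside $C$.
\end{enumerate}
Return $\Nh=\N_{k-1}$ and the certificate $\dist(\N,\Nh)$.

\medskip
Distinct points of $C$ are at positive distance, so $r_i$ fixes them. Hence $\Nh$ is
always a quotient of $\N$, and it always meets the budgets.

\begin{theorem}\label{thm:main}
Let $K=\max_iK_i$ and $\alpha=25H_{K+1}$. For every network $\N'$ with at most
$K_i$ nodes in each hidden layer $i$, the output of Algorithm~1 satisfies
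\[\E\,\dist(\N,\Nh)\le21(K+1)\,\alpha^{k-1}\dist(\N,\N').\]
Moreover, some quotient of $\N$ that meets the budgets is at distance at most
$5\alpha^{k-1}\dist(\N,\N')$ from $\N$.
\end{theorem}
\begin{proof}
We modify the competitor alongside $\N$, starting from $\N'_0=\N'$. In round $i$,
extend $r_i$ to the joint space $Y_i$ of $\N_{i-1}$ and $\N'_{i-1}$, using the same
centers, the same $\beta$ and the same order. Let $\N'_i$ have the layers
$0,\dots,i$ of $\N_i$ and the later layers of $\N'_{i-1}$. The outgoing weights of
each former node $y$ of layer $i$ are transferred to $r_i(y)$, or discarded if
$r_i(y)=\bot$. The network $\N'_i$ still meets the budgets.

Copies of a node with identical earlier layers are at distance zero. By the
invariances noted after \eqref{eq:kr},
\begin{align*}
\dist(\N_{i-1},\N_i)&=\Delta(\N_{i-1}[\mathrm{id}],\N_{i-1}[r_i]),\\
\dist(\N_i,\N'_i)&=\Delta(\N_{i-1}[r_i],\N'_{i-1}[r_i]).
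\end{align*}
Put $\epsilon_i=\dist(\N_i,\N'_i)$, and let $\E_i$ denote expectation conditional on
the rounds before $i$. Lemmas~\ref{lem:ckr} and~\ref{lem:stretch} give
$\E_i\,\epsilon_i\le\alpha\epsilon_{i-1}$. Lemma~\ref{lem:sens}(d),
Lemma~\ref{lem:centers} and Lemma~\ref{lem:sens}(c) give
\[\E_i\dist(\N_{i-1},\N_i)\le\alpha\cdot5(K+1)\cdot4\epsilon_{i-1}.\]
The factor $K+1$ does not enter the recurrence for $\epsilon_i$, so it is paid only
once. By the triangle inequality and $\alpha\ge25$,
\[\E\,\dist(\N,\Nh)\le20(K+1)\,\epsilon_0\sum_{i=1}^{k-1}\alpha^i
\le21(K+1)\,\alpha^{k-1}\epsilon_0.\]

For the last claim, use in each round the set $C^\circ$ of Lemma~\ref{lem:sens}(c),
keeping only one point from any collection at mutual distance zero. This replaces
$20(K+1)$ by $4$, and some outcome is no worse than the expectation.\qed
\end{proof}

Together with Theorem~\ref{thm:sem}, this gives a converse to the deviation bound
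of~\cite{prabhakar}: whenever any small network is semantically close to $\N$ under
all interpretations, so is an equally small quotient.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $n\ge\max\{K,1\}$ bound the hidden
widths of $\N$. Then
\[\E\,\dev(\N,\Nh)\le21(K+1)\,(4n^2\alpha)^{k-1}\dev(\N,\N').\]
In particular, if some network within the budgets is equivalent to $\N$ under all
interpretations, then so is $\Nh$, with probability one.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:sem}, with combined width $2n$, to both sides of
Theorem~\ref{thm:main}.\qed
\end{proof}

We end with the complexity of the problem.

\begin{theorem}
For rational data, the bisimulation distance and the farthest-first quotient are
computable in polynomial time, and Algorithm~1 runs in expected polynomial time. The
depth and the budgets may be part of the input.
\end{theorem}
\begin{proof}
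Let $n$ bound the sizes of all layers. One evaluation of $\dist$ or $\Sens$ takes
$O(kn^2)$ minimum-cost flow computations on $O(n)$ points. Algorithm~1 makes
$O(kn^2)$ such evaluations, and its remaining work is sorting and comparing.

The weights of every intermediate network are sums of original weights. The entries
of a basic optimal flow are signed sums of weights. Each layer of the recursion
therefore multiplies a common denominator by a fixed integer of polynomial length,
and all numbers have polynomial length. Finally, only the position of $\beta$ among
the rational numbers $d(s,c)/\rho_C(s)$, for $\rho_C(s)>0$, matters. It is determined
by an expected polynomial number of random bits.\qed
\end{proof}

In the \emph{minimum union problem}, we are given sets
$T_1,\dots,T_m\subseteq\{1,\dots,n\}$ and a number $p\le m$. We seek a set $U$ of
$p$ indices that minimizes the size of $T(U)=\bigcup_{j\in U}T_j$.

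\begin{theorem}\label{thm:hard}
Let $L=M=1$, and consider networks with two hidden layers and one output. Suppose
that a polynomial-time algorithm finds a network within the budgets, not necessarily
a quotient, whose distance is at most $\lambda$ times the optimum. Then the minimum
union problem has a polynomial-time $2\lambda$-approximation.
\end{theorem}
\begin{proof}
Use $m$ inputs and one activation symbol. The first hidden layer has nodes $s_j$,
each with bias $0$ and weight $1$ from the $j$-th input. For $1\le\ell\le n$, the
second has nodes $a_\ell^+$ and $a_\ell^-$ with biases $2\ell+1$ and $2\ell$. Both
have weight $1$ from each $s_j$ with $\ell\in T_j$, and their output weights are $1$
and $-1$. All other parameters are zero. Set $K_1=m-p$ and $K_2=2n$.

Let $|U|=p$, and delete the nodes $s_j$ with $j\in U$. For $\ell\notin T(U)$, the
nodes $a_\ell^\pm$ are at distance zero from their copies. For $\ell\in T(U)$, the
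nodes $a_\ell^+$ and $a_\ell^-$ are at distance $1$ in each network. The resulting
network is thus at distance at most $2|T(U)|$.

Conversely, let $\N'$ meet the budgets. The nodes $s_j$ are at mutual distance $2$,
so no node of $\N'$ is at distance less than $1$ from two of them. We can therefore
compute a set $U$ of $p$ indices such that each $s_j$ with $j\in U$ is at distance at
least $1$ from all other points of $Y_1$. The indicator of these nodes is a test
function. It shows that $D_2(a_\ell^+,t)\ge1$ for every $\ell\in T(U)$ and every node
$t$ in the second layer of $\N'$. The biases separate $a_\ell^+$ by at least $1$ from
the other nodes of $\N$ in its layer. Hence the indicator of
$\{a_\ell^+:\ell\in T(U)\}$ is a test function on $Y_2$, and it gives
$|T(U)|\le\dist(\N,\N')$.\qed
\end{proof}

Chlamt\'a\v{c}, Dinitz and Makarychev~\cite{cdm} show that, under their extension of
the Dense versus Random conjecture to hypergraphs, the minimum union problem has no
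polynomial-time $m^{1/4-\epsilon}$-approximation for any $\epsilon>0$. Under that
conjecture, the factor $O(K\log^2K)$ that Algorithm~1 achieves for two hidden layers
cannot be lowered to $K^{o(1)}$.

\section{Conclusions}
The bisimulation distance turns the deviation bound for approximate bisimulations
into a two-sided estimate. In this distance and at fixed depth, merging and deleting
nodes is within a factor polylogarithmic in $K$ of the best reduction to width $K$,
and a further factor $O(K)$ suffices for a polynomial-time algorithm. We do not know
whether the approximation factor must grow exponentially with the depth, or what the
best power of $K$ is. We have not evaluated the algorithms experimentally.

\end{document}
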